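# A Direct Proof of the Slope Criterion for Nonlinear Weak Sharp Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngai and Théra gave a slope condition under which a local minimizer of a lower semicontinuous function on a complete metric space is weak sharp with respect to a gauge $\beta$. The gauge is differentiable, with $t|\beta'(t)|/\beta(t)$ bounded near $0$, but need not be convex or monotone. We prove this theorem by one chain of inequalities, with no calculus of slopes and no argument by contradiction. We also shorten the proofs of two companion results. The first is an estimate on a prescribed ball, which requires the function to stay above its minimum value on a larger ball. The second is the equivalence of two stability properties, for perturbation classes containing the distance functions and for $\beta(t)/t$ nondecreasing and doubling.

*Keywords:* Weak sharp minimizer, strong slope, gauge function, error bound, tilt stability.

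*2020 Mathematics Subject Classification:* 49J52, 90C30, 90C31.

## 1. Introduction

Lower bounds on the slope of a function are a standard source of growth estimates near its minimizers. Corvellec and Motreanu [4] and Azé and Corvellec [2, 3] obtained nonlinear estimates of this kind by reducing to the linear case, through a change of metric or of function. See also Yao and Zheng [13] and the unified account of Cuong and Kruger [5]. The gauges in these criteria are monotone.

The main theorem of Ngai and Théra [11, Theorem 2.3] allows a nonmonotone gauge $\beta$. Moreover, it constrains the slope of $f$ only where $f-f^*$ is small compared with $\beta(d(\cdot,S))$. Here $S$ is the set of minimizers on a ball and $f^*$ is the minimum value. Their proof, the only one we know of for this statement, argues by contradiction along a sequence. It applies Ekeland's principle to the quotient $(f-f^*)\,d(\cdot,S)/\beta(d(\cdot,S))$, then recovers the slope of $f$ through product, quotient and chain rules.

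Our first aim is a direct proof of this theorem, based on two observations.

* The hypothesis is an unrestricted lower bound on the *sum* $f-f^*+|\nabla f|\,d(\cdot,S)$ near the minimizer. Ekeland's inequality for $f$ itself bounds this same sum from above.
* The gauge can stay out of the variational argument, because $\log\beta$ has uniformly bounded oscillation on the intervals $[t/2,3t/2]$ for small $t$.

Applying Ekeland's principle with radius a fraction of $d(x,S)$ is a known device. It appears in Aragón Artacho and Geoffroy [1, Theorem 2.1] and in [5, Proposition 3.1], which descends from Ioffe's basic lemma [10] and is the earlier argument closest to ours. That proposition, combined with the second observation, would also give the theorem. The first observation removes both the contradiction argument behind the proposition and the need to check that the slope hypothesis applies at the Ekeland point. We prove the variational principle too, so the only outside tool is the mean value theorem.

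Our second aim is to treat [11, Theorems 2.6 and 3.4] just as directly. The former is false as printed, and we prove it under an extra assumption that its original proof uses. The latter needs no variational principle. The main proof is independent of both.

Throughout, $(\mathbb X,d)$ is a metric space, with open balls $\mathbb B(x,r)$ and closed balls $\mathbb B[x,r]$, and $d(x,A)=\inf_{a\in A}d(x,a)$. The Hausdorff distance between nonempty sets is
$$\mathbf H(A,B)=\max\Big\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\Big\}.$$
The function $f$ maps $\mathbb X$ to $\mathbb R\cup\{+\infty\}$, and $\operatorname{Dom}f$ is the set where it is finite.

## 2. Nonlinear weak sharp minimizers

A *gauge* is a function $\beta:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. Continuity or differentiability of a gauge refers to $(0,\infty)$. For $\bar x\in\operatorname{Dom}f$ and $r>0$, put
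$$f^*=\inf_{\mathbb B[\bar x,r]}f,\qquad S=\{x\in\mathbb B[\bar x,r]: f(x)=f^*\}.$$
The set $S$ is closed when $f$ is lower semicontinuous. If $\bar x\in S$, it is called a *$\beta$-weak sharp minimizer* when, for some $\tau,\delta>0$,
$$\tau\beta(d(x,S))\le f(x)-f^*\qquad\text{for all }x\in\mathbb B(\bar x,\delta).\tag{1}$$

The *strong slope* at $x\in\operatorname{Dom}f$ is
$$|\nabla f|(x)=\limsup_{u\to x,\ u\ne x}\frac{\max\{f(x)-f(u),0\}}{d(x,u)},$$
with value $0$ at isolated points. Outside $\operatorname{Dom}f$ it is $+\infty$.

We begin with Ekeland's principle [9]. The proof is the classical one by nested sets (cf. [6]).

**Lemma 2.1.** *Let $\mathbb X$ be complete, and let $f$ be lower semicontinuous and nonnegative on a closed set $Y$. For $x\in Y\cap\operatorname{Dom}f$ and $\lambda>0$, there is $z\in Y$ such that*
$$f(z)+\lambda d(z,x)\le f(x),\tag{2}$$
*and such that $|\nabla f|(z)\le\lambda$ if $z$ is interior to $Y$.*

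**Proof.** For $v\in Y\cap\operatorname{Dom}f$, let
$$T(v)=\{u\in Y: f(u)+\lambda d(u,v)\le f(v)\}.$$
This set is closed, bounded and contains $v$. By the triangle inequality, $T(u)\subset T(v)$ for $u\in T(v)$. Starting from $x_0=x$, choose $x_{n+1}\in T(x_n)$ with
$$d(u,x_n)\le2d(x_{n+1},x_n)\qquad\text{for all }u\in T(x_n).$$
Telescoping gives $\lambda\sum_n d(x_{n+1},x_n)\le f(x)$. Hence $x_n$ converges to a point $z$, which lies in every $T(x_n)$. In particular, (2) holds.

Any $u\in T(z)$ lies in every $T(x_n)$, so $d(u,x_n)\to0$ and $u=z$. Thus $f(z)-f(u)<\lambda d(z,u)$ for all $u\in Y\setminus\{z\}$, which gives the slope bound. □

The following is [11, Theorem 2.3].

**Theorem 2.2.** *Let $\mathbb X$ be complete, let $f$ be lower semicontinuous, and let $\bar x\in\operatorname{Dom}f$ minimize $f$ on $\mathbb B[\bar x,r]$. Let $\beta$ be a differentiable gauge with*
$$\limsup_{t\to0^+}\frac{t|\beta'(t)|}{\beta(t)}<+\infty.\tag{3}$$
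*Then $\bar x$ is a $\beta$-weak sharp minimizer of $f$, provided that*
$$\liminf\left\{\frac{|\nabla f|(x)\,d(x,S)}{\beta(d(x,S))}\ \middle|\ x\to\bar x,\ \frac{f(x)-f^*}{\beta(d(x,S))}\to0\right\}>0.\tag{4}$$

Written out, (4) says that for some $\kappa>0$ and all $x\notin S$ near $\bar x$, the first quotient is at least $\kappa$ whenever the second is less than $\kappa$.

**Proof.** Normalize $f^*=0$. Near $\bar x$ both quotients in (4) are nonnegative, so their sum is at least $\kappa$. Using (3) as well, fix $L>0$ and $\delta\in(0,r/2]$ such that $|(\log\beta)'(t)|\le L/t$ on $(0,2\delta)$ and
$$\kappa\beta(d(z,S))\le f(z)+|\nabla f|(z)\,d(z,S)\qquad\text{for all }z\in\mathbb B(\bar x,2\delta)\setminus S.\tag{5}$$

Let $x\in\mathbb B(\bar x,\delta)$. We may assume $0<f(x)<\infty$, since otherwise (1) is trivial. Then $t:=d(x,S)\in(0,\delta)$. Take $z$ from Lemma 2.1 with $Y=\mathbb B[\bar x,r]$ and $\lambda=2f(x)/t$, and put $s=d(z,S)$. By (2),
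$$|s-t|\le d(z,x)\le t/2.$$
Hence $z\in\mathbb B(\bar x,2\delta)\setminus S$ and $|\nabla f|(z)\le\lambda$. Since $|(\log\beta)'|\le2L/t$ on $[t/2,3t/2]$, the mean value theorem gives $\beta(s)\ge e^{-L}\beta(t)$. Therefore, by (5) and (2),
$$\kappa e^{-L}\beta(t)\le\kappa\beta(s)\le f(z)+\lambda s\le f(z)+\lambda d(z,x)+\lambda t\le f(x)+\lambda t.\tag{6}$$
The last expression equals $3f(x)$, so (1) holds with $\tau=\kappa e^{-L}/3$. □

**Remark 2.3.** Lower semicontinuity is not repeated in the statement of [11, Theorem 2.3], but the proof there uses it, and it cannot be dropped. On $\mathbb R$, let $f(x)=2x^2$ for irrational $x$, and $f(x)=(1+1/q)x^2$ for $x=p/q$ in lowest terms with $q\ge1$. At every $x\neq0$ we have $\liminf_{u\to x}f(u)=x^2<f(x)$, so the slope is infinite. With $\bar x=0$ and $\beta(t)=t$, condition (4) holds and (1) fails.

The same chain gives an estimate on a prescribed ball, whose center need not be a minimizer.

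**Theorem 2.4.** *Let $\mathbb X$ be complete, $f$ lower semicontinuous, $\bar x\in\operatorname{Dom}f$ and $0<r<\sigma$. Assume that $S\neq\emptyset$ and*
$$f\ge f^*\quad\text{on }\mathbb B[\bar x,\sigma].\tag{7}$$
*Let $\beta$ be a differentiable gauge with $L:=\sup_{0<t\le3r}t|\beta'(t)|/\beta(t)<\infty$. Suppose there are $\kappa,\alpha>0$ such that*
$$\kappa\beta(d(z,S))\le|\nabla f|(z)\,d(z,S)$$
*for every $z\in\mathbb B[\bar x,\sigma]\setminus S$ with $f(z)-f^*\le\alpha\beta(d(z,S))$. Then, for some $\tau>0$,*
$$\tau\beta(d(x,S))\le f(x)-f^*\qquad\text{for all }x\in\mathbb B[\bar x,r].$$

**Proof.** Normalize $f^*=0$ and replace $\kappa$ by $\min\{\kappa,\alpha\}$. The inequality in (5) then holds on $\mathbb B[\bar x,\sigma]\setminus S$. Put $\theta=\min\{1/2,(\sigma-r)/(4r)\}$.

Let $x\in\mathbb B[\bar x,r]$ with $0<f(x)<\infty$, so that $t:=d(x,S)\in(0,2r]$. Lemma 2.1, with $Y=\mathbb B[\bar x,\sigma]$ and $\lambda=f(x)/(\theta t)$, gives a point $z$ with
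$$d(z,x)\le\theta t\le\min\{t/2,(\sigma-r)/2\}.$$
Thus $z\in\mathbb B(\bar x,\sigma)\setminus S$, and (6) holds as before. Its last expression is now $(1+1/\theta)f(x)$, so we may take $\tau=\kappa e^{-L}\theta/(1+\theta)$. □

Condition (7) is missing from the statement of [11, Theorem 2.6]. The proof there uses it in treating the auxiliary quotient as nonnegative on $\mathbb B[\bar x,\sigma]$. Without it the result fails.

**Example 2.5.** In the Euclidean plane, take $\bar x=0$, $r=1$, $\beta(t)=t$ and $f(x)=\min\{\|x\|,1-x_1\}$. Then $f^*=0$, $S=\{(0,0),(1,0)\}$, and $|\nabla f|=1$ away from the origin. All hypotheses except (7) hold, with $\kappa=1$ and any $\alpha>0$, $\sigma>1$. However, at $x=(\cos a,\sin a)$ with $a>0$ small,
$$\frac{f(x)}{d(x,S)}=\frac{1-\cos a}{2\sin(a/2)}=\sin(a/2),$$
which tends to $0$ with $a$.

## 3. Stability of minimizers

We turn to the metric version, given in [11], of the tilt stability of Poliquin and Rockafellar [12]. Fix $x_0\in\mathbb X$ and a linear space $\mathcal C$ of Lipschitz functions on $\mathbb X$, normed by $\|g\|=|g(x_0)|+\operatorname{Lip}(g)$. Given a local minimizer $\bar x\in\operatorname{Dom}f$ and a radius $r$, write
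$$m(g)=\inf_{\mathbb B[\bar x,r]}(f+g),\qquad M(g)=\operatorname*{argmin}_{\mathbb B[\bar x,r]}(f+g).$$

**Definition 3.1.** The point $\bar x$ is *$(\mathcal C,\beta)$-weak tilt stable* if there are $r,\delta,\kappa>0$ such that
$$\beta(\mathbf H(M(g),M(h)))\le\kappa\|g-h\|\qquad(g,h\in\mathcal C,\ \|g\|,\|h\|\le\delta).$$
It is *$(\mathcal C,\beta)$-weak sharp stable* if there are $r,\delta,\tau>0$ such that
$$\tau\beta(d(x,M(g)))\le(f+g)(x)-m(g)\qquad(x\in\mathbb B[\bar x,r],\ g\in\mathcal C,\ \|g\|\le\delta).$$
Both properties include the requirement that $M(g)\ne\emptyset$ for $\|g\|\le\delta$. This is implicit in [11], since the left sides are otherwise undefined.

**Theorem 3.2.** *Let $\bar x\in\operatorname{Dom}f$ be a local minimizer and $\beta$ a continuous gauge. Put $\gamma(t)=\beta(t)/t$ for $t>0$ and $\gamma(0)=0$.*

(i) *If $\bar x$ is $(\mathcal C,\beta)$-weak sharp stable, it is $(\mathcal C,\gamma)$-weak tilt stable.*

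(ii) *The converse holds if $\mathcal C$ contains every function $d(\cdot,x)$, $\gamma$ is nondecreasing, and there is $\varepsilon>0$ with $\varepsilon\gamma(t)\le\gamma(t/2)$ for all $t>0$.*

This contains [11, Theorem 3.4]. Indeed, hypothesis $(\mathscr H)$ there makes $\gamma$ increasing and gives $\varepsilon\gamma(t)\le\gamma(\rho(\varepsilon)t)$, where $\rho(\varepsilon)\to0$ as $\varepsilon\to0$. It suffices to choose $\varepsilon>0$ with $\rho(\varepsilon)\le1/2$.

Part (i) is proved as in [11]. For (ii), the proof in [11] adds a distance function centered at an Ekeland point, as does the proof of the related result [7, Theorem 2.7]. We center it at the point being tested. The same idea, with a linear perturbation adapted to the test point, is used in normed spaces by Domínguez Corella and Lê [8, Lemma 2.4].

**Proof.** (i) Let $\|g\|,\|h\|\le\delta$, $x\in M(h)$ and $u\in M(g)$. Since $(f+h)(x)\le(f+h)(u)$,
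$$\tau\beta(d(x,M(g)))\le(f+g)(x)-(f+g)(u)\le(g-h)(x)-(g-h)(u)\le\|g-h\|\,d(x,u).$$
Taking the infimum over $u$ gives $\tau\gamma(d(x,M(g)))\le\|g-h\|$. The same holds with $g$ and $h$ exchanged. The supremum of all these distances is $\mathbf H(M(g),M(h))\le 2r$. Since $\gamma(0)=0$ and $\gamma$ is continuous on $(0,\infty)$, the claim follows with $\kappa=1/\tau$.

(ii) Let $r,\delta,\kappa$ be constants of $(\mathcal C,\gamma)$-weak tilt stability. For $x\in\mathbb B[\bar x,r]$ we have $\|d(\cdot,x)\|\le D:=1+r+d(x_0,\bar x)$. Choose $c>0$ with $cD\gamma(2r)\le\delta/2$ and $\kappa cD<\varepsilon$.

Let $g\in\mathcal C$ with $\|g\|\le\delta/2$, and let $x\in\mathbb B[\bar x,r]$. We may assume that $t:=d(x,M(g))\in(0,2r]$. The function
$$h=g+c\gamma(t)\,d(\cdot,x)$$
belongs to $\mathcal C$ and has norm at most $\delta$. Pick $z\in M(h)$. Then
$$\gamma(d(z,M(g)))\le\kappa\|h-g\|\le\kappa cD\gamma(t)<\gamma(t/2).$$
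So $d(z,M(g))<t/2$, and hence $d(z,x)>t/2$. It follows that
$$(f+g)(x)=(f+h)(x)\ge(f+h)(z)\ge m(g)+c\gamma(t)\frac t2=m(g)+\frac c2\,\beta(t).$$
This is weak sharp stability with constants $r$, $\delta/2$ and $c/2$. □

## 4. Concluding remarks and perspectives

The proof of Theorem 2.2 gives the explicit constant $\kappa e^{-L}/3$ on a ball of half the radius on which (5) holds. It uses differentiability and (3) only to bound $\beta(s)/\beta(t)$ from below for small $t$ and $|s-t|\le t/2$, so it applies to every gauge with such a bound. The proof of Theorem 3.2 uses neither completeness nor lower semicontinuity.

We have not optimized the constants. It would be of interest to find the best $\tau$ that (5) implies for a given nonmonotone gauge.
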